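# Optimal Exact Compression for Learning Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact compression replaces a graph neural network (GNN) learning problem by a smaller one on which every hypothesis has the same loss. Bollen, Steegmans, Van den Bussche and Vansummeren showed that collapsing color refinement classes is exact. We determine the smallest equivalent problem. For $d$-layer GNNs and a graph of size $s$, it can be computed in time $O(ds\log s)$. Under a mild condition on the loss, met by cross-entropy, it has the fewest nodes and the fewest edges among all equivalent problems, whatever their graphs, features and loss functions. This holds for the class of all GNNs, and also for fixed architectures: any hidden dimension suffices for analytic non-polynomial activations, and hidden dimension $(2+\log_2 s)^d$ suffices for ReLU. The optimum can be quadratically smaller than the color refinement quotient, even if every node is a training node. For narrow ReLU networks, the minimum size is NP-hard to approximate within $s^{1-\varepsilon}$.

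## 1 Introduction

Graph neural networks (GNNs) are widely used to learn from graph-structured data, and on large graphs their training is limited by memory. One remedy is to train on a smaller graph. Most methods of this kind change the training objective. Bollen et al. [5] proposed *exact compression*, in which every hypothesis must have the same loss on the small problem as on the original one. Their main theorem concerns GNNs with at most $d$ layers. It states that collapsing the classes of $d$ rounds of color refinement is exact. The resulting graph is called a *$d$-reduct*.

Related lossless methods merge identical parts of the computation graph [19], form quotient graphs that preserve inference [11], or apply color refinement to convex risk minimization [21]. The known size guarantees are relative to the method. Bollen et al. find the smallest $d$-reduct, and Fan et al. [11] find the smallest quotient under their structural equivalence. In modal logic, Bolander and Burigana [4] construct a smallest Kripke model that is $k$-bisimilar to a given pointed model.

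These results do not bound the size of an arbitrary equivalent learning problem. Such a problem only has to reproduce one number per hypothesis, the total loss. It may use a synthetic graph, new features and new loss functions, and it need not preserve the output of any node. To our knowledge, the limit of exact compression in this sense has not been determined. This paper has three parts.

(1.) We define the *contraction* of a learning problem. It is equivalent to the original problem and never larger than a $d$-reduct. Its graph extends the construction of Bolander and Burigana to edge multiplicities, mean aggregation and sets of training nodes. (Section 3.2.)

(2.) Our main result is that the contraction is optimal among all equivalent problems, in nodes and edges simultaneously (Theorem 3.8). The new ingredient is a converse to the theorem of Bollen et al.: the total loss of a small fixed architecture already forces the local neighborhoods of all training nodes to be present. (Section 3.3.)

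(3.) We quantify the gain over $d$-reducts and examine our condition on the hidden dimension of ReLU networks. For node-optimality on $n$-node graphs, the threshold is $(1+o(1))\log_2^d n$. Without such a condition, no efficient method is even approximately optimal unless $\mathrm P=\mathrm{NP}$. (Section 4.)

Section 2 fixes notation and Section 5 lists open questions. The Appendix contains the proofs.

## 2 Preliminaries

**Background.** Logarithms are in base 2. Multisets are finite. For a multiset $M$, we write $M(x)$ for the multiplicity of $x$ and $|M|$ for the total multiplicity. The image $f(M)$ under a function $f$ is again a multiset, with multiplicities added.

For $\psi\colon\mathbb R^q\to\mathbb R$, let $\Delta_e\psi(y)=\psi(y+e)-\psi(y)$. We call $\psi$ a *generalized polynomial* if, for some $k$, all differences $\Delta_{e_1}\cdots\Delta_{e_k}\psi$ vanish. These functions form a vector space. A smooth one is an ordinary polynomial, as one sees by letting the steps tend to zero.

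**Graphs.** A graph $G$ is a finite directed multigraph, loops allowed, in which each node $v$ has a color $G(v)\in\mathbb R^p$. The multiset of in-neighbors of $v$ is $\mathrm{in}_G(v)$. As in [5], parallel edges are counted once, and the *size* of a graph is its number of nodes plus its number of edges. The input graph has $n$ nodes and size $s$.

**Graph Neural Networks.** A layer is a pair of functions $(\mathrm{Agg},\mathrm{Comb})$. It turns a coloring $g$ into the coloring
$$v\mapsto \mathrm{Comb}\big(g(v),\ \mathrm{Agg}(g(\mathrm{in}_G(v)))\big).$$
A GNN $L$ is a sequence of layers, and $L(G)(v)\in\mathbb R^q$ is its output at $v$.

**Views.** Many aggregation functions see only part of a multiset. A *view* $\pi$ is one of the maps
$$\pi_c(M)=\min(M,c)\quad(c\in\{1,2,\dots,\infty\}),\qquad \pi_{\rm mean}(M)=M/|M|,$$
where the empty multiset is mapped to zero. Every view has two properties.

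- (V1) $\pi(M)$ and $M$ have the same support.
- (V2) If $\pi(M)=\pi(M')$, then $\pi(f(M))=\pi(f(M'))$ for every function $f$.

A *$\pi$-GNN* is a GNN in which each $\mathrm{Agg}(M)$ depends only on $\pi(M)$. Every GNN is a $\pi_\infty$-GNN. The $\pi_c$-GNNs are the GNNs "of width $c$" in [5].

**Standard networks.** Fix an activation $\sigma$, an aggregator $\mathrm{agg}\in\{\text{sum},\text{mean}\}$ with $\mathrm{agg}(\emptyset)=0$, and a *hidden dimension* $w$. A *standard network* with $d$ layers computes
$$z^0(v)=A_0G(v)+b_0,$$
$$z^l(v)=A_l\,\sigma(z^{l-1}(v))+B_l\underset{u\in \mathrm{in}_G(v)}{\mathrm{agg}}\sigma(z^{l-1}(u))+b_l\qquad(1\le l\le d).$$
The matrices and biases are arbitrary, $z^0,\dots,z^{d-1}$ lie in $\mathbb R^w$, and the output is $z^d\in\mathbb R^q$. This is a node-wise encoder followed by layers in the style of GraphSAGE [12]. In a network *with a head*, $z^d$ also lies in $\mathbb R^w$ and the output is $A_{d+1}\sigma(z^d)+b_{d+1}$.

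The encoder and the head can be absorbed into the first and last layer, so these are $d$-layer $\pi$-GNNs. Whenever we consider standard networks, $\pi$ is $\pi_\infty$ for sum and $\pi_{\rm mean}$ for mean.

**Learning problems.** The following definition is from [5].

**Definition 2.1.** A *learning problem* $\mathcal P=(G,T,\mathrm{Loss},\mathcal S)$ consists of a graph $G$, a set $T$ of training nodes, a function $\mathrm{Loss}\colon T\times\mathbb R^q\to\mathbb R$ and a set $\mathcal S$ of GNNs. It is *equivalent* to $\mathcal P'=(G',T',\mathrm{Loss}',\mathcal S)$, written $\mathcal P\equiv\mathcal P'$, if
$$\sum_{v\in T}\mathrm{Loss}(v,L(G)(v))=\sum_{v\in T'}\mathrm{Loss}'(v,L(G')(v))\qquad\text{for all }L\in\mathcal S.$$

**Definition 2.2.** A problem equivalent to $\mathcal P$ is an *optimal compression* of $\mathcal P$ if no problem equivalent to $\mathcal P$ has fewer nodes or fewer edges.

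Existence is not automatic, because the two counts might conflict. We therefore ask:

> *When does an optimal compression exist, and when can it be found efficiently?*

## 3 Methodology

Fix a view $\pi$ and a depth $d\ge1$. Section 3.1 describes what GNNs can observe about a node. Section 3.2 builds the smallest graph that preserves this information for the training nodes. Section 3.3 shows that equivalent problems cannot avoid preserving it. Section 3.4 treats two variants of the setting.

### 3.1 Indistinguishability

**Definition 3.1.** The *type of depth $l$* of a node $v$ of $G$ is defined by
$$t_0(v)=G(v),\qquad t_{l+1}(v)=\big(t_l(v),\ \pi(t_l(\mathrm{in}_G(v)))\big).$$

For $\pi_\infty$ this is color refinement. Types of different depths are regarded as different. We write a type of positive depth as $\tau=(\tau^-,m_\tau)$ and call $\tau^-$ its *parent*. The types thus form a forest whose roots are colors. A graph *realizes* a type if one of its nodes has that type.

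The following fact is standard [5, 16, 20].

**Proposition 3.2.** *A $\pi$-GNN with at most $d$ layers gives the same output to any two nodes, possibly of different graphs, that have the same type of depth $d$.*

For the converse we must single out one type among many, using few neurons. A *test of depth $l$ and cost $w$* is the function computed by a standard network without head that has $l$ layers, hidden dimension $w$ and a scalar output. For $l=0$ it is an affine function of the color. By Proposition 3.2, a test is a function on types.

**Lemma 3.3.** *Let $H$ be a graph that realizes at most $N$ types of depth $d$ of each color. Let $X$ be a nonempty set of depth-$d$ types realized in $H$. There are a type $\tau\in X$ and a depth-$d$ test $z$ such that $z(\tau)\ne z(\tau')$ for all $\tau'\in X\setminus\{\tau\}$, where $z$ has*

1. *cost $1$, if $\sigma$ is real analytic on $\mathbb R$ and not a polynomial;*
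2. *cost $(1+\lfloor\log N\rfloor)^d$, if $\sigma$ is ReLU.*

Part 1 adapts the one-dimensional separation results of Amir et al. [2] and Bravo et al. [6]. Part 2 applies, at each layer, a halving argument familiar from teaching dimension [10].

### 3.2 Graph contraction

A $d$-reduct preserves the depth-$d$ type of every node. This is more than necessary in two ways. A node at distance $i$ from $T$ is only observed to depth $d-i$. Also, a node observed to depth $l$ sees its in-neighbors only to depth $l-1$. Its incoming edges can therefore be merged even when their sources cannot.

Let $\mathrm{rad}(v)$ be $d$ minus the length of a shortest directed path from $v$ to $T$, or $-\infty$ if there is no such path. The *needed types* are
$$D=\{t_l(v)\mid v\in G,\ 0\le l\le \mathrm{rad}(v)\}.$$
The set $D$ is closed under taking parents. A *leaf* is a member of $D$ that has no child in $D$.

For each $\eta\in D$, choose a leaf $\lambda(\eta)$ that equals $\eta$ or descends from it. For each leaf $\tau$, of depth $l$ say, choose a *witness* $v_\tau\in G$ with $t_l(v_\tau)=\tau$ and $\mathrm{rad}(v_\tau)\ge l$.

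**Definition 3.4.** The nodes of the *contraction* $G^*$ are the leaves. A leaf $\tau$ has color $G(v_\tau)$. A leaf of depth $0$ has no incoming edges. A leaf $\tau$ of depth $l\ge1$ has
$$\mathrm{in}_{G^*}(\tau)=\lambda\big(t_{l-1}(\mathrm{in}_G(v_\tau))\big).$$

This is well defined, because each in-neighbor $u$ of $v_\tau$ has $\mathrm{rad}(u)\ge l-1$.

**Example 3.5.** Take $k$ disjoint paths $x_{i,0}\to\dots\to x_{i,d}$, for $1\le i\le k$. Give $x_{i,0}$ color $i$ and the other path nodes color $0$. Add nodes $y_1,\dots,y_k$ of colors $-1,\dots,-k$, and all edges $x_{i,d}\to y_j$.

The node $x_{i,j}$ sees color $i$ at distance exactly $j$, so all depth-$d$ types differ. The graph is therefore its own only $d$-reduct, and it has more than $k^2$ edges.

However, the nodes $x_{i,d}$ share their type of depth $d-1$. If all nodes are training nodes, each node of $G^*$ thus has at most one in-neighbor, and $G^*$ has size at most $2k(d+2)$. If $T=\{y_1\}$, the only leaves are $t_d(y_1)$ and $t_{d-1}(x_{1,d})$, and $G^*$ has size at most $4$.

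**Proposition 3.6.**

1. *Every leaf $\tau$, as a node of $G^*$, has type $\tau$.*
2. *Every graph that realizes all types in $t_d(T)$ has at least as many nodes and at least as many edges as $G^*$.*
3. *$G^*$ can be computed in time $O(ds\log s)$, with unit cost for arithmetic and for comparing colors.*

**Discussion.** For $\pi_1$ and a single training node, parts 1 and 2 are the minimality results of Bolander and Burigana [4]. The idea of redirecting edges to maximal representatives is theirs. Minimal cover automata [8] rest on a similar idea.

### 3.3 Problem compression

For a type $\tau$ of depth $d$, define its *pooled loss* by
$$\ell_\tau(y)=\sum_{v\in T,\ t_d(v)=\tau}\mathrm{Loss}(v,y).$$
Let $T^*$ be the set of depth-$d$ types of training nodes. These types are leaves. The *contraction of $\mathcal P$* is
$$\mathcal P^*=(G^*,T^*,\mathrm{Loss}^*,\mathcal S),\qquad \mathrm{Loss}^*(\tau,y)=\ell_\tau(y).$$

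A lower bound on size requires that $\mathcal S$ is not too small and that the loss is not degenerate. Each row of the following table is a sufficient condition. The last two rows have an integer parameter $r$.

| | $\mathcal S$ contains all $d$-layer … | of hidden dimension | and no $\ell_\tau$, $\tau\in T^*$, is |
|---|---|---|---|
| (C1) | $\pi$-GNNs | – | constant |
| (C2) | standard networks, for some analytic non-polynomial $\sigma$ | some $w\ge1$ | a generalized polynomial |
| (C3) | standard ReLU networks | some $w\ge(2+\log r)^d$ | a generalized polynomial |
| (C4) | standard ReLU networks with a head | some $w\ge(2+\log r)^d$ | constant |

Softmax cross-entropy with $q\ge2$ classes satisfies the last column in every row. Indeed, it gives $\ell_\tau(y)=k\ln\sum_i e^{y_i}-\langle a,y\rangle$ with $k\ge1$. Along the first coordinate axis, the second derivative of this function is positive and tends to zero, so the function is not a polynomial. Squared loss satisfies the last column in (C1) and (C4).

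The next statement is the converse announced in the Introduction. Nothing is assumed about $\mathrm{Loss}'$, which may be negative or discontinuous.

**Proposition 3.7.** *Let $\mathcal P\equiv\mathcal P'$, where $\mathcal P$ satisfies one of (C1)–(C4). For (C3) and (C4), assume also that $r\ge n$ and that $G'$ has fewer than $r$ nodes or fewer than $r$ edges. Then every type in $T^*$ is the type of a training node of $\mathcal P'$.*

Together with Proposition 3.6, this gives the main result.

**Theorem 3.8.** *Let $\mathcal P$ be a learning problem whose hypotheses are $\pi$-GNNs with at most $d$ layers.*

1. *$\mathcal P^*\equiv\mathcal P$. Its graph is computable in time $O(ds\log s)$, and has no more nodes and no more edges than any $d$-reduct of $G$.*
2. *If one of (C1)–(C4) holds with $r=s$, then $\mathcal P^*$ is an optimal compression of $\mathcal P$.*
3. *If (C3) or (C4) holds with $r=n$, then $\mathcal P^*$ has the fewest nodes among all problems equivalent to $\mathcal P$.*

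**Discussion.** For $\pi=\pi_\infty$, part 1 has the same hypothesis as the theorem of Bollen et al.

Excluding constant pooled losses costs no generality. The training nodes concerned can be dropped from $T$, and their total loss added to that of a remaining training node. If none remains, all hypotheses have the same loss.

The stronger exclusion in (C2) and (C3) cannot be dropped. Take $d=1$ and sum aggregation. Let $v_0,\dots,v_3$ be training nodes with a common color and a common squared loss, where $v_j$ has $j$ parallel edges from a fifth node of another color. The loss $f(j)$ at $v_j$ is quadratic in $j$. The total loss therefore equals $\frac43f(0)+2f(2)+\frac23f(3)$, and $v_1$ can be removed.

### 3.4 Unbounded depth and networks without encoder

The theorem in [5] also allows hypotheses of unbounded depth. The contraction covers this case too.

**Corollary 3.9.** *For $d\ge2n$, the problem $\mathcal P^*$ can be chosen independently of $d$, up to renaming nodes. It is then equivalent to $\mathcal P$ for every set $\mathcal S$ of $\pi$-GNNs. It is optimal if one of (C1)–(C4) holds for some $d\ge2n$ with $r=s$.*

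A *plain network* is a standard network with $G(v)$ in place of $\sigma(z^0(v))$. Apart from batch normalization and dropout, this is the architecture used in the experiments of [5].

Let $\hat G$ be $G$ with each node $v$ recolored by $\big(G(v),\mathrm{agg}(G(\mathrm{in}_G(v)))\big)$. In a plain network, $z^1(v)$ is an arbitrary affine function of $\hat G(v)$. Hence plain networks with $d\ge2$ layers on $G$ are exactly standard networks with $d-1$ layers on $\hat G$. This turns a problem $\mathcal P$ for plain networks into a problem $\hat{\mathcal P}$ for standard networks.

**Proposition 3.10.** *Let $\mathcal P$ be a problem for plain networks with $d\ge2$ layers. Suppose that $\hat{\mathcal P}$ satisfies (C2), (C3) or (C4) at depth $d-1$ with $r=s$. In time $O(ds\log s)$ one can compute a problem equivalent to $\mathcal P$ that has the minimum number of edges and at most twice the minimum number of nodes.*

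Aggregating the input features in advance is a known implementation device [9].

## 4 Evaluation

Our evaluation is analytical. We first compare contractions with $d$-reducts, and then consider ReLU networks that are too narrow for Theorem 3.8.

### 4.1 Compression

Example 3.5 shows that the size of a $d$-reduct is not bounded by any function of the optimal size. If all nodes are training nodes, the gap in that example is quadratic for fixed $d$. For $\pi_\infty$ no larger gap is possible in this case, since the two graphs have the same number of nodes.

A polynomial gap also occurs for almost all graphs. Take a uniformly random undirected graph on $n$ equally colored training nodes, with $d=2$ and $\pi=\pi_\infty$. With probability $1-o(1)$, two rounds of color refinement separate all nodes [3]. The $2$-reduct then keeps all $\Theta(n^2)$ edges.

The depth-$1$ type of a node is just its degree. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ only $O(\sqrt{n\log n})$ degrees occur. The contraction then has $O(n^{3/2}\sqrt{\log n})$ edges.

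### 4.2 Learning with narrow networks

In this section, $\mathcal S$ is the set of all standard ReLU networks with $d$ layers and hidden dimension $w$, for either aggregator. Colors are scalars, and the loss is cross-entropy with two classes.

The first result shows that the bound in Theorem 3.8(3) is asymptotically sharp, including its leading constant.

**Theorem 4.1.** *Fix $d\ge1$ and $\varepsilon>0$.*

1. *For all large $n$ and all $w\le(1-\varepsilon)\log^d n$, there is a problem with at most $n$ nodes that is equivalent to a problem with fewer nodes than its contraction.*
2. *There is a $\gamma>0$ such that the following holds for infinitely many $n$ and all $w\le\gamma\log^d n$. Some $n$-node problem has a contraction with $n$ nodes, yet is equivalent to a problem with at most $n^\varepsilon$ nodes.*

Narrow ReLU networks thus admit exact compression that color refinement cannot detect. The second result shows that such compression is hard to find.

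**Theorem 4.2.** *Let $0<\varepsilon<1$. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time algorithm that, given $G$, the labeled training set, $d$ and $w$, always outputs an equivalent problem whose size is within a factor $s^{1-\varepsilon}$ of the minimum.*

Both proofs nest parity gadgets in the spirit of Cai, Fürer and Immerman [7]. Nerem et al. [17] use trees of parity gadgets to study GNNs with random features. The lower bounds for ReLU GNNs in [1, 14] concern networks that are chosen before the graph. Here one graph has to work for all weights.

## 5 Conclusion and Future Work

Under each of the conditions (C1)–(C4), exact compression has an optimum in nodes and edges simultaneously, and for fixed depth it can be computed in near-linear time. Further savings in graph size require approximation or a smaller hypothesis space.

Three questions remain. First, we have not measured contractions on benchmark graphs. Second, we do not know whether the factor two in Proposition 3.10 can be removed in polynomial time. Third, as in [5], the formal model omits batch normalization and dropout, and the optimum in their presence is unknown.

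## A Proofs for Section 3 (Methodology)

**Proof of Proposition 3.2.** We show by induction that the color after $l$ layers is $f_l(t_l(v))$, for a function $f_l$ that does not depend on the graph. This is clear for $l=0$.

Two nodes with equal $t_{l+1}$ have equal $t_l$, and hence equal colors after $l$ layers. By (V2) applied to $f_l$, their multisets of in-neighbor colors have equal views. So layer $l+1$ gives them the same color. Finally, $t_d$ determines $t_l$ for every $l\le d$. ∎

The first part of the next lemma is a classical fact about ridge functions; see [18].

**Lemma A.1.** *Let $x_1<\dots<x_k$ be reals, and let $\psi_1,\dots,\psi_k\colon\mathbb R^q\to\mathbb R$ be arbitrary functions.*

1. *If $\sum_i\psi_i(x_iy+b)=0$ for all $y,b\in\mathbb R^q$, then every $\psi_i$ is a generalized polynomial.*
2. *If $\sum_i\psi_i(\mathrm{ReLU}(x_i-\beta)\,y)=0$ for all $y\in\mathbb R^q$ and $\beta\in\mathbb R$, then every $\psi_i$ is constant.*

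*Proof.* (1) Fix $i$, and vectors $e_j\in\mathbb R^q$ for $j\ne i$. Translating $(y,b)$ by $(e_j,-x_je_j)/(x_i-x_j)$ leaves $x_jy+b$ unchanged and shifts $x_iy+b$ by $e_j$. Apply the corresponding $k-1$ commuting difference operators to the identity. They annihilate every term except the $i$-th. Hence $\big(\prod_{j\ne i}\Delta_{e_j}\big)\psi_i=0$.

(2) Suppose not, and let $i$ be the largest index with $\psi_i$ nonconstant. Choose $\beta<x_i$, with $\beta\ge x_{i-1}$ if $i>1$. All terms other than the $i$-th are then independent of $y$. So $\psi_i((x_i-\beta)y)$ is independent of $y$, a contradiction. ∎

**Proof of Lemma 3.3.** All types in this proof are realized in $H$. We repeatedly use that every finite set of vectors admits an injective linear functional. Tests have two closure properties.

- (T1) If $z_1,\dots,z_k$ are depth-$l$ tests of costs $w_1,\dots,w_k$, then $b+\sum_i a_iz_i$ is a depth-$l$ test of cost $\sum_iw_i$. To see this, run the networks side by side. A cost can also be raised by adding unused neurons.
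- (T2) If $z$ is a depth-$l$ test of cost $w$ and $a,a'\in\mathbb R$, then
$$\tau\mapsto a\,\sigma(z(\tau^-))+a'\sum_\eta m_\tau(\eta)\,\sigma(z(\eta))$$
is a depth-$(l+1)$ test of cost $w$. Indeed, for both aggregators the sum is the aggregate of $\sigma\circ z$ over the in-neighbors.

To distinct types $\tau,\tau'$ of depth $l+1$ we associate a nonzero real function $\mu$ on the types of depth $l$. If their parents differ, $\mu$ is the difference of the indicator functions of the parents. Otherwise $\mu=m_\tau-m_{\tau'}$. Suppose that a depth-$l$ test $z$ satisfies
$$\sum_\eta\mu(\eta)\,\sigma(z(\eta))\ne0.\tag{1}$$
Then (T2), with $(a,a')=(1,0)$ or $(0,1)$, gives a test of the same cost that separates $\tau$ from $\tau'$.

*Part 1.* We show by induction on $l$ that some test of cost $1$ is injective on the depth-$l$ types. For $l=0$, take a linear functional that is injective on the colors.

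Let $z$ be such a test at depth $l$. For each of the finitely many $\mu$, the function
$$(y,b)\mapsto\sum_\eta\mu(\eta)\,\sigma(z(\eta)y+b)$$
is analytic on $\mathbb R^2$. It is not identically zero, by Lemma A.1(1) and because $\sigma$ is not a polynomial. Hence at some point $(y,b)$ all these functions are nonzero.

The test $yz+b$ then satisfies (1) for every $\mu$. The two terms in (T2) therefore form an injective map from the depth-$(l+1)$ types to $\mathbb R^2$. A suitable choice of $(a,a')$ gives an injective test of cost $1$.

*Part 2.* Put $K=1+\lfloor\log N\rfloor$. For every $l\le d$, there are at most $N$ depth-$l$ types of each color. We prove the statement at each depth $l\le d$, with cost $K^l$, by induction on $l$. The case $l=0$ is as in Part 1. Assume the statement at depth $l<d$.

We first show that any two distinct types of depth $l+1$ are separated by a test of cost $K^l$. Apply the induction hypothesis to the support of their function $\mu$, and let $z$ be the resulting test. The function
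$$\nu(x)=\sum_{\eta:\ z(\eta)=x}\mu(\eta)$$
is not identically zero, because $z$ isolates one element of that support. Let $x$ be the largest point with $\nu(x)\ne0$. Choose $\beta<x$ at least as large as every other such point. Then
$$\sum_\eta\mu(\eta)\,\mathrm{ReLU}(z(\eta)-\beta)=\nu(x)(x-\beta)\ne0,$$
so $z-\beta$ satisfies (1).

There is also a depth-$(l+1)$ test of cost $1$ that is an injective function of the color alone. Take $z^0$ injective and positive on the colors of $H$, and let each layer copy it.

Now let $X$ be a nonempty set of depth-$(l+1)$ types. Restrict $X$ to a nonempty level set of the color test, which leaves at most $N$ types. While at least two types remain, choose a test of cost $K^l$ that separates two of them, and restrict to its smallest nonempty level set. Each such step at least halves the set.

After at most $K$ tests in total, a single type $\tau$ remains. Every other member of $X$ differs from $\tau$ on one of these tests. A suitable linear combination of the tests therefore isolates $\tau$ in $X$. By (T1), it has cost $K\cdot K^l$. ∎

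**Proof of Proposition 3.6.** (1) Write $t^*_j$ for types in $G^*$. We show by induction on $j$ that, for every leaf $\tau$ of depth $l\ge j$, the type $t_j^*(\tau)$ is the ancestor of $\tau$ at depth $j$. This ancestor is $t_j(v_\tau)$. For $j=0$ the claim holds by the choice of colors.

Let $j\ge1$, and let $u$ be an in-neighbor of $v_\tau$. The leaf $\lambda(t_{l-1}(u))$ has depth at least $l-1\ge j-1$, and its ancestor at depth $j-1$ is $t_{j-1}(u)$. By induction,
$$t^*_{j-1}(\mathrm{in}_{G^*}(\tau))=t_{j-1}(\mathrm{in}_G(v_\tau))$$
as multisets, and $t^*_{j-1}(\tau)=t_{j-1}(v_\tau)$. Hence $t_j^*(\tau)=t_j(v_\tau)$. Note that the argument never uses the incoming edges of a leaf of depth $0$.

(2) Let $H$ realize all types in $t_d(T)$. If $H$ realizes a type $\tau$ of positive depth, then it realizes $\tau^-$ and, by (V1), every type in the support of $m_\tau$. Following a shortest path from $v$ to $T$ backwards, we see that $H$ realizes $t_{\mathrm{rad}(v)}(v)$ whenever $\mathrm{rad}(v)\ge0$. So $H$ realizes all of $D$.

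The types of a single node form a chain, and no leaf is an ancestor of another. Distinct leaves are therefore realized by distinct nodes of $H$. This proves the bound on nodes.

A node that realizes a leaf $\tau$ of positive depth has at least $|\mathrm{supp}(m_\tau)|$ distinct in-neighbors. In $G^*$, the in-neighbors of $\tau$ are the nodes $\lambda(\eta)$ with $\eta\in\mathrm{supp}(m_\tau)$. Summing over the leaves proves the bound on edges.

(3) A breadth-first search computes $\mathrm{rad}$. We number the types one depth at a time. For each node, sort the type numbers of its in-neighbors, add the multiplicities and apply $\pi$. Then sort the resulting lists, each prefixed by the node's own type number. Their total length is $O(s)$, so one round takes time $O(s\log s)$.

The forest $D$ has at most $(d+1)n$ members. One traversal finds the leaves and $\lambda$, and one further sort produces the edges. ∎

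**Proof of Proposition 3.7.** Let $H$ be the disjoint union of $G$ and $G'$. For each depth-$d$ type $\tau$ realized in $H$, put $\varphi_\tau=\ell_\tau-\ell'_\tau$, where $\ell'_\tau$ is the pooled loss in $\mathcal P'$. Empty sums are zero. If a hypothesis outputs $y_\tau$ on the nodes of type $\tau$, then equivalence gives
$$\sum_\tau\varphi_\tau(y_\tau)=0.\tag{2}$$

In cases (C1) and (C4), call a function *trivial* if it is constant. In cases (C2) and (C3), call it trivial if it is a generalized polynomial. It suffices to show that every $\varphi_\tau$ is trivial. For $\tau\in T^*$ the function $\ell_\tau$ is nontrivial, so $\ell'_\tau$ is then nonzero, and some node of $T'$ has type $\tau$.

*Case (C1).* We claim that every assignment $\tau\mapsto y_\tau$ is computed on $H$ by a $d$-layer $\pi$-GNN. Suppose that the coloring after $l$ layers is $f\circ t_l$ with $f$ injective, as it is for $l=0$. Let $\mathrm{Agg}(M)$ be a number that identifies $\pi(M)$ among the finitely many views that occur, and $0$ for all other views.

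Apply (V2) to $f$ and to a left inverse of $f$. It follows that the input of $\mathrm{Comb}$ at a node determines its type $t_{l+1}$, and is determined by it. So $\mathrm{Comb}$ can output any function of $t_{l+1}$. We take an injective function if $l+1<d$, and the given assignment if $l+1=d$. This proves the claim.

Varying a single $y_\tau$ in (2) now shows that $\varphi_\tau$ is constant.

*Cases (C2)–(C4).* Suppose that the set $X$ of types with nontrivial $\varphi_\tau$ is nonempty.

In cases (C3) and (C4), the graph $G'$ realizes at most $r$ depth-$d$ types of each color. This is clear if it has fewer than $r$ nodes. If it has fewer than $r$ edges, then fewer than $r$ nodes have an incoming edge, and the other nodes of a given color share one type. So Lemma 3.3 applies to $H$ with $N=2r$, and
$$(1+\lfloor\log N\rfloor)^d\le(2+\log r)^d\le w.$$

In all three cases, Lemma 3.3 thus gives a test $z$ of cost $w$ that isolates some $\tau_0$ in $X$. For each value $x$ of $z$ on $H$, put
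$$\psi_x=\sum_{\tau:\ z(\tau)=x}\varphi_\tau.$$
The function $\psi_{z(\tau_0)}$ is $\varphi_{\tau_0}$ plus trivial functions, so it is nontrivial.

In cases (C2) and (C3), $\mathcal S$ contains a network with output $z(\tau)y+b$ for all $y,b\in\mathbb R^q$. In case (C4), it contains a network with output $\mathrm{ReLU}(z(\tau)-\beta)\,y$ for all $y$ and $\beta$. By (2) and Lemma A.1, every $\psi_x$ is trivial. This is a contradiction. ∎

**Proof of Theorem 3.8.** (1) By Propositions 3.2 and 3.6(1), we have $L(G^*)(t_d(v))=L(G)(v)$ for all $v\in T$ and $L\in\mathcal S$. Grouping the training nodes by type gives $\mathcal P^*\equiv\mathcal P$. The time bound is Proposition 3.6(3).

Every $d$-reduct realizes all the $d$-round refinement colors that occur in $G$ [5, Section 3.2]. These colors determine $t_d$, for every view. Proposition 3.6(2) therefore gives the comparison with reducts.

(2) The graph $G$ realizes $T^*$, so $G^*$ has no more nodes and no more edges than $G$. Suppose that some $\mathcal P'\equiv\mathcal P$ has fewer nodes or fewer edges than $G^*$. Then $G'$ has fewer than $s$ nodes or fewer than $s$ edges. By Proposition 3.7 it realizes $T^*$, which contradicts Proposition 3.6(2).

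(3) A graph with fewer nodes than $G^*$ has fewer than $n$ nodes. The same argument therefore applies with $r=n$. ∎

**Proof of Corollary 3.9.** The partition of the nodes by $t_l$ is refined as $l$ grows. By (V2), once two consecutive partitions agree, so do all later ones. The partition is thus stable from $l=n-1$ on.

For $d\ge2n$, every node with a path to $T$ has $\mathrm{rad}(v)\ge n+1$. The leaves then correspond bijectively to the stable classes that contain such a node. The witness of a leaf can be any member of its class that is closest to $T$. In Definition 3.4, $\lambda(t_{l-1}(u))$ is the leaf of the class of $u$. Neither this description nor the pooled losses depend on $d$.

For a given hypothesis, apply Theorem 3.8(1) with $d$ at least its depth. This gives equivalence. The proof of Theorem 3.8(2) applies unchanged, because Proposition 3.7 only requires that $\mathcal S$ contains certain networks. ∎

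**Proof of Proposition 3.10.** Let $F$ be the graph of the contraction of $\hat{\mathcal P}$ at depth $d-1$. Its colors are pairs $(x,y)$. Build $G^\circ$ from $F$ by replacing each color $(x,y)$ by $x$, and by giving each leaf of depth $0$ with $y\ne0$ one new in-neighbor of color $y$. Keep the training nodes and losses of the contraction.

Every leaf has the same color in $\widehat{G^\circ}$ as in $F$. For a leaf of depth $0$ this holds by construction. For any other leaf it holds because the leaf has the same multiset of in-neighbor colors as its witness.

So $\widehat{G^\circ}$ is $F$ with additional nodes and with additional edges into leaves of depth $0$. By the proof of Proposition 3.6(1), every leaf keeps its type. The new problem is therefore equivalent to $\mathcal P$.

Now let $\mathcal P'\equiv\mathcal P$. If $G'$ has at least $s$ nodes and at least $s$ edges, replace $\mathcal P'$ by $\mathcal P$, which is no larger in either count. We have $\hat{\mathcal P}'\equiv\hat{\mathcal P}$, and Proposition 3.7 applies.

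As in the proof of Proposition 3.6(2), the leaves are realized by distinct nodes of $\hat G'$, each with at least as many distinct in-neighbors as in $F$. Moreover, a node of $\hat G'$ of color $(x,y)$ with $y\ne0$ must have an in-neighbor. Hence $G'$ has at least as many edges as $G^\circ$. It also has at least as many nodes as $F$, which has at least half as many as $G^\circ$. ∎

## B Proofs for Section 4 (Evaluation)

All training nodes in this section have the same label, and hence the same loss $\ell$. We write $h^l=\mathrm{ReLU}(z^l)$. As a function of the scalar input color, each of the $w$ coordinates of $h^0$ has at most one point of non-differentiability. We call these points the *kinks* of the network.

**Gadgets.** A gadget has a level and two multisets of nodes $M^0,M^1$ with $|M^0|=|M^1|$. Whether it is *active* depends on the network.

*Level 0.* For each integer $a\ge0$ that is used, there are three nodes without incoming edges: a middle node of color $3a+1$, and two outer nodes of colors $3a$ and $3a+2$. A gadget of level $0$ is given by finite index sets $J\subseteq U$. The multiset $M^0$ has two copies of the middle node for each $a\in U$. We obtain $M^1$ by replacing these two copies by the two outer nodes, for each $a\in J$. The gadget is active if the interval $(3a,3a+2)$ contains a kink for some $a\in J$.

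*Level $i+1$.* Given gadgets $(M_a^0,M_a^1)$ of level $i$ for $1\le a\le k$, called the children, add a node $v_\alpha$ of color $-(i+1)$ for each $\alpha\in\{0,1\}^k$, with
$$\mathrm{in}(v_\alpha)=M_1^{\alpha_1}+\dots+M_k^{\alpha_k}.$$
Let $M^0$ and $M^1$ consist of the nodes $v_\alpha$ of even and of odd parity, respectively. The gadget is active if all its children are.

**Lemma B.1.** *Fix a network in $\mathcal S$ and a gadget of level $i\le d$.*

1. *If $i\ge1$, then $z^i(v_\alpha)$ depends only on the coordinates of $\alpha$ that belong to active children.*
2. *If $i<d$, then $\sum_{M^0}h^l=\sum_{M^1}h^l$ for all $l<i$. This also holds for $l=i$ if the gadget is inactive.*

*Proof.* We use induction on $i$. For an inactive gadget of level $0$, the function $h^0$ is affine on $[3a,3a+2]$ for each $a\in J$. This gives (2).

Let $i\ge1$. The nodes $v_\alpha$ have equal colors and equal in-degrees, counted with multiplicity. By (2) for the children, the aggregate of $h^l$ at $v_\alpha$ is independent of $\alpha$ for $l<i-1$. Hence $z^l(v_\alpha)$ is independent of $\alpha$ for $l<i$, which gives (2) for these $l$.

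The aggregate of $h^{i-1}$ at $v_\alpha$ does not depend on the coordinates of inactive children. This gives (1). If some child is inactive, flipping its coordinate is a bijection from $M^0$ to $M^1$ that preserves $h^i$. This gives (2) for $l=i$. ∎

**Proof of Theorem 4.1.** Build a tree of gadgets. The root has level $d$ and $k$ children. Every other gadget of positive level has $j$ children. Each gadget of level $0$ has $U=J=\{a\}$, with its own index $a$.

The training nodes are the $2^k$ nodes of the root, and they have no outgoing edges. There are at most $3dkj^{d-1}2^j$ other nodes.

The nodes of level $i$ have $\mathrm{rad}=i$, and their types of depth $i$ are distinct. At level $0$ this holds because the colors are distinct. At higher levels it follows by induction from (V1), because distinct nodes have distinct sets of in-neighbors. Different levels use different colors. Every node therefore gives its own leaf, and $G^*$ has as many nodes as $G$.

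An active child of the root needs kinks in $j^{d-1}$ intervals, and all the intervals are disjoint. So every network has at most $w/j^{d-1}$ active children of the root. By Lemma B.1(1), the loss at $v_\alpha$ depends on at most that many coordinates of $\alpha$.

(1) Let $j=k$, and choose $k$ maximal with $4dk^d2^k\le n$. The graph has at most $n$ nodes, and $k=(1-o(1))\log n$. For large $n$ we thus have $w<k^d$.

For every network, the loss at $v_\alpha$ then ignores some coordinate of $\alpha$. The even and the odd training nodes therefore have the same total loss. Deleting the odd ones and doubling the loss of the even ones gives an equivalent problem with fewer nodes.

(2) Choose $0<\delta<1/2$ whose binary entropy satisfies $\mathrm{Ent}(\delta)<\varepsilon$. Then also $\delta<\varepsilon$. Put $j=\lceil\delta k\rceil$ and $\gamma=(\delta/2)^d$.

For large $k$, the number $n$ of nodes satisfies $2^k\le n\le4^k$, so $w\le(\delta k)^d$. For every network, the loss at $v_\alpha$ then depends on at most $\delta k$ coordinates. It is therefore a multilinear polynomial in $\alpha$ of degree at most $\delta k$.

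Let $\chi(\alpha)$ be the vector of all multilinear monomials of degree at most $\delta k$. Its dimension is $\sum_{i\le\delta k}\binom ki\le2^{\mathrm{Ent}(\delta)k}$. By Carathéodory's theorem for cones, used as in [15], there are weights $\omega_\alpha\ge0$ with
$$\sum_\alpha\omega_\alpha\chi(\alpha)=\sum_\alpha\chi(\alpha),$$
of which at most $2^{\mathrm{Ent}(\delta)k}$ are nonzero. These weights do not depend on the network.

Give $v_\alpha$ the loss $\omega_\alpha\ell$, and delete it if $\omega_\alpha=0$. The resulting problem is equivalent. For large $k$, its number of nodes is at most
$$2^{\mathrm{Ent}(\delta)k}+3dkj^{d-1}2^j\le2^{\varepsilon k}\le n^\varepsilon.\qquad∎$$

**Proof of Theorem 4.2.** It is NP-complete to decide whether an undirected graph with vertex set $U\subseteq\mathbb N$ has a vertex cover of size at most $w$ [13]. By repeating edges, we may assume that their number is $2^{d-1}$ with $d\ge2$.

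For each edge $e$, take the gadget of level $0$ with index set $U$ and $J=e$. All these gadgets have the same $M^0$. Combine them in a complete binary tree of gadgets, and let $(Q^0,Q^1)$ be its root, of level $d-1$. The size $s_0$ of this graph is polynomial in the input, and we may assume $s_0\ge16$.

Put $R=s_0^{\lceil2/\varepsilon\rceil}$. Add training nodes $u_0,\dots,u_R$ of color $-d$, with
$$\mathrm{in}(u_j)=j\,Q^0+(R-j)\,Q^1.$$
Each of them has at most four distinct in-neighbors, so the total size satisfies $s\le11R$.

*Suppose that there is no cover of size at most $w$.* If the root were active for some network, the indices $a\in U$ whose intervals contain a kink would form such a cover. So the root is never active. By Lemma B.1(2), every network gives all $u_j$ the same output. Keeping only $u_0$, with loss $(R+1)\ell$, gives an equivalent problem of size at most $s_0+5$.

*Suppose that there is a cover $C$ of size at most $w$.* We construct a test $z$ of cost $w$ with $z(u_j)=j$. We describe it for sum aggregation. For mean aggregation, rescale each layer by the common in-degree of the corresponding level.

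The encoder provides the function $f(x)=\sum_{a\in C}\mathrm{ReLU}(x-3a-1)$. Let $\Phi$ be the sum of $f$ over the common multiset $M^0$. In the gadget of an edge $e$, the sum of $f$ over $M^1$ is $\Phi+|e\cap C|\ge\Phi+1$. Define scalar layers by
$$z^1(v)=1+2\Phi-\sum_{u\in\mathrm{in}(v)}f(G(u)),$$
$$z^i(v)=-1+\sum_{u\in\mathrm{in}(v)}h^{i-1}(u)\quad(1<i<d),\qquad z(v)=\sum_{u\in\mathrm{in}(v)}h^{d-1}(u).$$
By induction on $i$, in every gadget of level $1\le i<d$, the value $h^i(v_\alpha)$ is $1$ for $\alpha=00$ and $0$ otherwise. Hence $h^{d-1}$ sums to $1$ over $Q^0$ and to $0$ over $Q^1$. This gives $z(u_j)=j$.

Let $\mathcal P'$ be any equivalent problem. As in the proof of Proposition 3.7, group the losses of both problems by the value of $z$, and apply Lemma A.1(1) to the hypotheses with output $zy+b$. Since $\ell$ is not a generalized polynomial, $\mathcal P'$ has a training node with $z=j$ for each $j\in\{0,\dots,R\}$. So its size exceeds $R$.

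In the first case, an algorithm as in the theorem returns a problem of size at most
$$s^{1-\varepsilon}(s_0+5)\le\frac{11R\,(s_0+5)}{s_0^2}<R.$$
In the second case it returns a problem of size greater than $R$. It would therefore decide vertex cover in polynomial time. ∎
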